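# TEAM PROBLEMS WITH DISCRETE ACTION SPACES AND $N$ PLAYERS: WHEN MULTIMODULARITY GIVES LOCAL OPTIMALITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study static teams of $N$ players with integer actions and a cost that is multimodular in every state. For finite state spaces we determine exactly which vectors can be the difference of two strictly person-by-person optimal strategies. This corrects and extends a theorem of de Waal and van Schuppen on two players and three states. For finite or countable state spaces we characterize the information structures on which, for all multimodular costs, optimality can be verified by changing each action by at most one unit. They are the structures that can be laid out along the paths of a tree. They are also exactly those on which optimality is always equivalent to a discrete form of Radner's stationarity. Both criteria hold on arbitrary probability spaces for two players, and for $N$ players with suitably nested information. On infinite spaces we assume that the cost is nonnegative and locally finite. For three players with unrestricted information, the nearest better strategy can be exponentially far away, and verifying optimality is coNP-hard.

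**Key words.** team theory, multimodularity, information structure, person-by-person optimality, stationarity

**AMS subject classifications.** 93A14, 93E20, 90C10

## 1. Introduction

Team theory goes back to Marschak [9]. It studies players who share one cost but act on different observations. Its basic optimality theorem is due to Radner [14]: for real actions and a convex, differentiable cost, a stationary strategy is optimal, subject to a finiteness condition that was later weakened by Krainak, Speyer, and Marcus [7]. The theorem places no restriction on who observes what. For discrete actions and general costs, already the two-player problem is NP-hard (see Tsitsiklis and Athans [16]).

De Waal and van Schuppen [18] proposed Hajek's multimodularity [4] as the replacement for convexity when actions are integers. They considered two players and one information structure on three states. Their main result, [18, Theorem 3.6], confines the difference of two strictly person-by-person optimal (pbpo) strategies to a double cone given by a matrix $M$. They derive from it an optimality test among neighboring strategies. They state that the theorem carries over to larger observation spaces, and they leave the case of three or more players open.

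Two later lines of work are close to this question. Bauso and Pesenti [1] give sufficient conditions under which person-by-person optimization reaches the optimum of a team with binary decisions. In discrete convex analysis, Murota [12] showed that a multimodular function is an $L^\natural$-convex function of the partial sums of its arguments, and obtained a local optimality criterion for it. Kobayashi, Murota, and Weismantel [6] proved that L-convex functions are superadditive on certain cones, which yields finite optimality tests. For two players and finitely many states, a neighborhood test follows from [11, 12] by reversing the sign of one player's action. With more players this device fails, because a partial sum of actions need not be known to any player.

Here we treat any number of players and show that the information structure decides whether local conditions suffice. Our results are these:

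- For every finite information structure we describe exactly the possible differences of strictly pbpo strategies (Theorem 3.1). It turns out that [18, Theorem 3.6] is false as stated, and we list all of its exceptions. We also identify the smallest set of directions that tests optimality for all multimodular costs (Theorem 3.4).
- For finite or countable state spaces, the neighborhood test is valid for all multimodular costs if and only if the information structure has a tree representation. The same condition is necessary and sufficient for a discrete version of Radner's theorem. It amounts to the bipartiteness of one graph for each observation of each player (Theorem 4.5).
- On arbitrary probability spaces, both criteria hold if each player knows no more than each of his predecessors, or no more than each of his successors. This includes all two-player teams. No other pattern of inclusions guarantees them (Theorem 4.7).
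- A finite problem with a tree representation and bounded actions is solvable in polynomial time. With three players, verifying optimality is coNP-hard even if only one of the graphs is not bipartite, and in general the test may need exponentially long steps (Corollary 4.6 and Theorem 4.8).

On infinite spaces the positive results assume a nonnegative cost and a locally finite strategy.

Several tools are borrowed. Lemma 2.4 is the superadditivity theorem of [6] in multimodular coordinates. Test sets of the kind in Theorem 3.4 originate with Graver [3], and their use for convex objectives is developed in [6, 13]. Threshold rounding comes from Lovász [8] and Hajek [4]. Two-coloring the pieces that remain after a deletion is an idea from Tutte's test for graphic matroids [17]. To our knowledge, the characterizations in Theorems 3.1 and 4.5 are new.

Section 2 sets up the model. Section 3 deals with pbpo strategies and test sets, and section 4 with the information structures that admit local conditions. The facts about a single multimodular function are proved in the appendix.

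## 2. Team problems

Let $(\Omega,\mathcal F,\mathcal P)$ be a probability space, let $N\ge2$, and let $\mathcal F_i\subset\mathcal F$ be the sigma field generated by the observation of player $i$. Together these form the *information structure*. A *strategy* is a vector $\gamma=(\gamma_1,\dots,\gamma_N)$ of integer-valued random variables in which $\gamma_i$ is $\mathcal F_i$-measurable. If real values are allowed, we speak of a *real strategy*. The cost $C:\mathbf Z^N\times\Omega\to\mathbf R$ is measurable in $\omega$, and

$$J(\gamma)=E\{C(\gamma(\omega),\omega)\}.$$

With $e_i$ the $i$th unit vector, put $w_0=-e_1$, $w_i=e_i-e_{i+1}$ for $0<i<N$, and $w_N=e_N$. For $q=(q_0,\dots,q_N)$ we write

$$Dq=\sum_{i=0}^N q_iw_i=(q_1-q_0,\dots,q_N-q_{N-1}).$$

**DEFINITION 2.1.** *A function $f:\mathbf Z^N\to\mathbf R$ is* multimodular *if $f(z+w_i)+f(z+w_j)\ge f(z)+f(z+w_i+w_j)$ whenever $z\in\mathbf Z^N$ and $i\ne j$. A vector $\lambda\in\mathbf R^N$ is a* subgradient *of $f$ at $z$ if $f(z+a)\ge f(z)+\lambda\cdot a$ for all $a\in\mathbf Z^N$.*

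Multimodularity depends on the order of the variables [10], so the numbering of the players is part of the model. The following assumption is in force throughout, and we call a cost that satisfies it a *multimodular cost*.

**ASSUMPTION 2.2.** *Each function $C(\cdot,\omega)$ is multimodular. If $\Omega$ is infinite, then $C\ge0$.*

We call $\gamma$ *locally finite* if $J(\gamma)$ and all $J(\gamma\pm e_i)$ are finite. This is automatic for finite $\Omega$.

**DEFINITION 2.3.** *A locally finite strategy $\gamma$ is*

1. optimal *if it minimizes $J$;*
2. pbpo *if no player can lower $J$ by changing only his own component;*
3. optimal in its neighborhood *if $J(\gamma+g)\ge J(\gamma)$ for all strategies $g$ with values in $\{-1,0,1\}^N$;*
4. stationary *if there is an integrable random vector $\lambda$ such that, almost surely, $\lambda(\omega)$ is a subgradient of $C(\cdot,\omega)$ at $\gamma(\omega)$ and*

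$$E[\lambda_i\mid\mathcal F_i]=0,\qquad i=1,\dots,N.\tag{2.1}$$

Condition (2.1) is Radner's condition with a subgradient in place of the gradient.

For an interval $I\subset\{1,\dots,N\}$ let $a(I)=\sum_{i\in I}a_i$. Two vectors $a,b$ are *aligned* if $a(I)b(I)\ge0$ for every interval $I$.

**LEMMA 2.4** (see [6]). *If $f$ is multimodular and $a^1,\dots,a^m\in\mathbf Z^N$ are pairwise aligned, then*

$$f\Big(z+\sum_k a^k\Big)-f(z)\ge\sum_k\big(f(z+a^k)-f(z)\big),\qquad z\in\mathbf Z^N.$$

*Proof.* This is part 2 of Lemma A.1. □

The information structure is *discrete* if $\Omega$ is finite or countable and every state is an event of positive probability. An *agent* is then a pair consisting of a player $i$ and an atom of $\mathcal F_i$, that is, one of his possible observations. If $V$ is the set of agents, a strategy is a vector in $\mathbf Z^V$. We write $v_i(\omega)$ for the agent of player $i$ who acts in state $\omega$.

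A *block* is a set $B=\{v_i(\omega),v_{i+1}(\omega),\dots,v_j(\omega)\}$ with $i\le j$, and $d(B)=\sum_{v\in B}d_v$. Single agents are blocks. The blocks of size two are the edges of the *interaction graph* $G$ on $V$.

**LEMMA 2.5.** *On a discrete information structure, every finite sum $\sum_k\varphi_k(\gamma(B_k))$, with blocks $B_k$ and convex $\varphi_k:\mathbf Z\to[0,\infty)$, is the expected cost of a multimodular cost.*

*Proof.* Assign each term to a state in which its block acts, and divide it by the probability of that state. Let $C(\cdot,\omega)$ be the sum of the terms assigned to $\omega$. Each term has the form $\varphi(a(I))$. Among the numbers $w_0(I),\dots,w_N(I)$, one is $1$, one is $-1$, and the others vanish. Hence the only nontrivial inequality in Definition 2.1 is $\varphi(t+1)+\varphi(t-1)\ge2\varphi(t)$. □

## 3. Person-by-person optimal strategies

In this section $\Omega$ is finite and all states have positive probability. With the other players fixed, $J$ is a sum of separate functions of the agents of the remaining player. So $\gamma$ is pbpo if and only if no change of a single coordinate $\gamma_v$ lowers $J$. As in [18, Lemma 3.5], $\gamma$ is *strictly pbpo* if every such change raises $J$.

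For $g,d\in\mathbf Z^V$ write $g\sqsubseteq d$ if $g(B)$ lies between $0$ and $d(B)$, endpoints included, for every block $B$. This is a partial order, and $g\sqsubseteq d$ is equivalent to $d-g\sqsubseteq d$. Vectors $g^1,\dots,g^m\sqsubseteq d$ are pairwise aligned in every state, so Lemma 2.4 gives

$$J\Big(\gamma+\sum_k g^k\Big)-J(\gamma)\ge\sum_k\big(J(\gamma+g^k)-J(\gamma)\big).\tag{3.1}$$

We shall also use

$$\Phi_d(x)=\sum_B\operatorname{dist}\big(x(B),[0,d(B)]\big),$$

where the sum runs over all blocks and $[0,d(B)]$ is the segment with these endpoints. This function takes nonnegative integer values, it vanishes exactly when $x\sqsubseteq d$, and it is of the form in Lemma 2.5.

**THEOREM 3.1.** *For any finite information structure with $N$ players and any $\alpha,d\in\mathbf Z^V$, the following are equivalent:*

1. *for some multimodular cost, $\alpha$ and $\alpha+d$ are both strictly pbpo;*
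2. *for some multimodular cost, $\alpha$ is strictly pbpo and $\alpha+d$ is pbpo;*
3. *every agent $v$ with $d_v\ne0$ belongs to a block $B$ with $d_v\,d(B)\le0$.*

*Proof.* Let $e_v$ be the unit vector of agent $v$. Statement 3 says precisely that no vector $e=\pm e_v$ satisfies $e\sqsubseteq d$.

Clearly 1 implies 2. Assume 2, and suppose that $e=\pm e_v\sqsubseteq d$. Then (3.1), applied to $e$ and $d-e$, yields

$$J(\alpha+d)-J(\alpha+d-e)\ge J(\alpha+e)-J(\alpha)>0.$$

This is impossible, since $\alpha+d$ is pbpo. Thus 2 implies 3.

Assume 3 and take $J(\gamma)=\Phi_d(\gamma-\alpha)$. It vanishes at $\alpha$ and at $\alpha+d$. If it vanished at $\alpha+ke_v$ or at $\alpha+d-ke_v$ for an integer $k\neq0$, then $ke_v\sqsubseteq d$. This would give $\operatorname{sign}(k)e_v\sqsubseteq d$, contrary to 3. So both strategies are strictly pbpo. □

This answers the question in [18, section 4] of what takes the place of the matrix inequality for three or more players. To compare the two results, consider the model of [18]. It has three equally likely states and agents $11,13,21,23$. The pairs $(11,21)$, $(11,23)$, and $(13,23)$ act in states 1, 2, and 3. For strictly pbpo $\alpha,\beta$ and $d=\beta-\alpha=(d_{11},d_{13},d_{21},d_{23})$, Theorem 3.6 of [18] asserts that $Md\le0$ or $Md\ge0$, where

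$$Md=(d_{13}+d_{21}+d_{23},\ \ d_{11}+d_{21}+d_{23},\ \ -d_{11}-d_{13}-d_{23},\ \ -d_{11}-d_{13}-d_{21}).$$

*Example* 3.2. Let $C(a,1)=C(a,3)=|a_1+a_2|$ and $C(a,2)=0$. Then $3J(\gamma)=|\gamma_{11}+\gamma_{21}|+|\gamma_{13}+\gamma_{23}|$. Both $0$ and $d=(1,-1,-1,1)$ are strictly pbpo, but $Md=(-1,1,-1,1)$. The step of the proof in [18] that fails for this pair is its inequality (3.17). The directions $\pm d$ are also missing from [18, Corollary 3.9].

**COROLLARY 3.3.** *In the model of* [18], *the difference $d$ of two strictly pbpo strategies satisfies $Md\le0$ or $Md\ge0$ unless $d=\pm(s,-t,-s,t)$ with integers $s,t\ge1$. Each of these exceptional vectors occurs and violates both inequalities.*

*Proof.* Put $x=(x_1,x_2,x_3,x_4)=(-d_{21},d_{11},-d_{23},d_{13})$. By Theorem 3.1, each nonzero entry of $x$ has an adjacent entry of the same sign and at least the same modulus.

If $x_2x_3<0$, this forces $x_1=x_2$ and $x_3=x_4$. We obtain the exceptional vectors, for which $Md=\pm(-s,t,-s,t)$. All of them occur in Example 3.2.

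Otherwise we may change sign so that $x_2,x_3\ge0$. Then $0\le x_1\le x_2\le\max(x_1,x_3)$ and $0\le x_4\le x_3\le\max(x_2,x_4)$. Hence

$$Md=(x_4-x_1-x_3,\ x_2-x_1-x_3,\ x_3-x_2-x_4,\ x_1-x_2-x_4)\le0.\qquad\square$$

We turn to the verification of optimality. Call $g\ne0$ *elementary* if $0$ and $g$ are the only vectors $x\in\mathbf Z^V$ with $x\sqsubseteq g$. These vectors form the Graver basis associated with the block sums. They depend only on the information structure, and by Dickson's lemma they are finite in number.

**THEOREM 3.4.** *Fix a finite information structure.*

1. *For any multimodular cost, $\gamma$ is optimal if and only if $J(\gamma+g)\ge J(\gamma)$ for all elementary $g$. If all these inequalities are strict, $\gamma$ is the only optimal strategy.*
2. *For each elementary $g$ there is a multimodular cost for which $g$ is the only strategy better than $0$.*

*Proof.* Given $d\ne0$, choose an elementary $g\sqsubseteq d$ and repeat with $d-g$, which has smaller $\ell_1$-norm. This writes $d$ as a sum of elementary vectors $g^k\sqsubseteq d$, and part 1 follows from (3.1).

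For part 2, choose $v$ with $g_v\ne0$ and put $J(x)=|g_v|\Phi_g(x)+|x_v-g_v|$. Then $J(g)=0$ and $J(0)=|g_v|$. At every other $x$ we have $\Phi_g(x)\ge1$, so $J(x)\ge|g_v|$. □

**COROLLARY 3.5.** *Let $N=2$. Put $\sigma_v=1$ for the agents of player 1 and $\sigma_v=-1$ for those of player 2. The elementary vectors are the vectors $\pm\sum_{v\in S}\sigma_ve_v$ with $S$ nonempty and connected in $G$.*

*Proof.* Let $d$ be elementary. After a change of sign, the set $\{v:\sigma_vd_v\ge1\}$ is nonempty. Let $S$ be one of its connected components. Checking single agents and edges shows that $\sum_{v\in S}\sigma_ve_v\sqsubseteq d$, so equality holds.

Conversely, let $S$ be connected and $x\sqsubseteq\sum_{v\in S}\sigma_ve_v$. Then $x$ vanishes outside $S$, and $x(B)=0$ on the edges within $S$. Hence $\sigma_vx_v$ is constant on $S$, and the constant is $0$ or $1$. □

In the model of [18], $G$ is a path on four agents. Its six connected sets with more than one element give exactly the six pairs of directions used in [18, Corollary 3.10]. That optimality test is therefore correct despite Example 3.2, and none of its directions can be omitted.

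## 4. Solution of a class of team problems with $N$ players

For two players, elementary vectors have entries in $\{-1,0,1\}$, so a search of the neighborhood suffices. We now determine when such a search suffices for $N$ players.

**DEFINITION 4.1.** *Consider a discrete information structure and an agent $v$. The vertices of the graph $H_v$ are the connected components of $G-v$. For each state $\omega$ with $v=v_i(\omega)$ and $1<i<N$, an edge of $H_v$ joins the component of $v_{i-1}(\omega)$ to the component of $v_{i+1}(\omega)$. The agent $v$ is* odd *if $H_v$ contains a cycle of odd length, where a loop has length one.*

*A* tree representation *is a tree whose edges are the agents, such that for every $\omega$ the edges $v_1(\omega),\dots,v_N(\omega)$ form a path in this order.*

Agents of players 1 and $N$ are never odd. The smallest example of an odd agent has three players and two states, with player 2 observing the state and players 1 and 3 observing nothing. For either agent $v$ of player 2, the graph $G-v$ is connected, so $H_v$ has a loop.

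**LEMMA 4.2.** *A discrete information structure without odd agents has a tree representation.*

*Proof.* We may assume that $G$ is connected, since trees for its components can be joined at one node. For each $v$, choose a proper two-coloring of $H_v$, and let $s_v(u)$ be the color of the component that contains the agent $u\ne v$. Fix an agent $r$ of player 1. As $H_r$ has no edges, we can take $s_r$ constant. Define

$$U_r=V,\qquad U_v=\{v\}\cup\{u\ne v: s_v(u)\ne s_v(r)\}\quad(v\ne r).$$

If $u\in U_v$, then every path in $G$ from $u$ to $r$ contains $v$.

We claim that these sets are pairwise nested or disjoint. Let $y\in U_u\cap U_v$ with $u\ne v$. A simple path from $y$ to $r$ contains both agents, say $u$ before $v$. Then $y$ and $u$ lie in one component of $G-v$, so $u\in U_v$. Now take any $y'\in U_u$. A simple path from $y'$ to $r$ passes through $u$, and afterwards through $v$. So $y'$ lies in the component of $u$ in $G-v$. We conclude that

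$$U_u\subset U_v\setminus\{v\}.$$

This proves the claim. It also shows that the sets are distinct, and that $u\in U_v$ if and only if $U_u\subset U_v$. Each agent belongs to only finitely many of the sets, since a path to $r$ is finite.

Take the sets $U_v$ and an extra root as nodes. Let the edge $v$ join $U_v$ to the smallest set that properly contains it, or to the root if $v=r$. This is a tree, and the edges below $v$ are the members of $U_v\setminus\{v\}$. Thus $v$ separates two other edges $u,u'$ if and only if $s_v(u)\ne s_v(u')$.

Fix $\omega$ and write $v_i=v_i(\omega)$. The agents $v_i$ and $v_{i+1}$ are adjacent in $G$, so no third edge separates them, and they share a node of the tree. For $1<i<N$, the coloring $s_{v_i}$ gives different colors to $v_{i-1}$ and $v_{i+1}$, so they meet $v_i$ at opposite ends. Hence $v_1,\dots,v_N$ is a walk with distinct edges in a tree, that is, a path. □

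The next property is what we need from a tree. It makes sense on any probability space. Functions of one variable are applied to vectors componentwise.

**DEFINITION 4.3.** *An information structure* has potentials *if there is a random sign $\varepsilon:\Omega\to\{-1,1\}$ with the following property. Every real strategy $x$ can be written as $x=\varepsilon Dq$ for a random vector $q$ in $\mathbf R^{N+1}$, integer valued if $x$ is, such that $\varepsilon D\psi(q)$ is a real strategy for every Borel function $\psi:\mathbf R\to\mathbf R$.*

**LEMMA 4.4.** *Suppose that the information structure has potentials. For any multimodular cost and any locally finite strategy, optimality, optimality in the neighborhood, and stationarity are equivalent.*

*Proof.* We suppress $\omega$ in the notation. An optimal strategy is optimal in its neighborhood. So is a stationary one, because $C(\gamma+g)-C(\gamma)\ge\lambda\cdot g$, and $E\{\lambda\cdot g\}=0$ for bounded strategies $g$ by (2.1). Now let $\gamma$ be optimal in its neighborhood.

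*Step* 1: *$\gamma$ is optimal.* Let $d=\varepsilon Dq$ be a strategy with $J(\gamma+d)<\infty$, where $q$ is integer valued. Put $\psi_m(t)=\max(-m,\min(t,m))$ and

$$g^l=\varepsilon D\mathbf 1_{\{q\ge l\}},\qquad d^m=\varepsilon D\psi_m(q)=\sum_{l=-m+1}^m g^l.$$

Each $g^l$ is a strategy with values in $\{-1,0,1\}^N$. The sum of $\varepsilon D\psi(q)$ over the interval $\{i+1,\dots,j\}$ is $\varepsilon(\psi(q_j)-\psi(q_i))$. Hence the vectors $\varepsilon D\psi(q)$ with $\psi$ nondecreasing are pairwise aligned. Lemma 2.4 gives

$$J(\gamma+d^m)-J(\gamma)\ge\sum_{l=-m+1}^m\big(J(\gamma+g^l)-J(\gamma)\big)\ge0.$$

If $\Omega$ is finite, then $d^m=d$ for large $m$, and we are done. Otherwise $C\ge0$. Since $t-\psi_m(t)$ is nondecreasing, $d^m$ and $d-d^m$ are aligned, and Lemma 2.4 gives

$$0\le C(\gamma+d^m)\le C(\gamma+d)+C(\gamma).$$

In each state $d^m=d$ eventually. Dominated convergence yields $J(\gamma+d)\ge J(\gamma)$.

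*Step* 2: *$\gamma$ is stationary.* Let $\Lambda$ be the set of random vectors that are almost surely subgradients of $C$ at $\gamma$. It is nonempty by Lemma A.2. Its members satisfy

$$C(\gamma)-C(\gamma-e_i)\le\lambda_i\le C(\gamma+e_i)-C(\gamma),$$

and both bounds are integrable. So $\Lambda$ is a convex, closed, and uniformly integrable subset of $L^1$, and it is therefore weakly compact. Its image under $\lambda\mapsto(E[\lambda_i\mid\mathcal F_i])_i$ is convex and weakly compact in $\prod_iL^1(\mathcal F_i)$.

Suppose that this image does not contain $0$. By the separation theorem there is a bounded real strategy $x$ with

$$E\{\lambda\cdot x\}<0\quad\text{for all }\lambda\in\Lambda.\tag{4.1}$$

Scale $x$ so that $\sum_i|x_i|<1$ everywhere, and write $x=\varepsilon Dq$. The coordinates of $q$ then differ by less than 1. For $0\le\theta<1$, the vector $x^\theta=\varepsilon D\lfloor q+\theta\rfloor$ is a strategy with values in $\{-1,0,1\}^N$, and $\int_0^1x^\theta\,d\theta=x$.

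Lemma A.2, applied in each state, gives one $\lambda\in\Lambda$ with $C(\gamma+x^\theta)-C(\gamma)=\lambda\cdot x^\theta$ for all $\theta$. This $\lambda$ is measurable, because it is given by one of finitely many formulas in the values of $C$, selected by the order of the coordinates of $\varepsilon q$. By Fubini's theorem,

$$E\{\lambda\cdot x\}=\int_0^1\big(J(\gamma+x^\theta)-J(\gamma)\big)\,d\theta\ge0,$$

which contradicts (4.1). □

We can now prove our main theorem.

**THEOREM 4.5.** *For a discrete information structure with $N$ players, the following are equivalent:*

(a) *no agent is odd;*

(b) *there is a tree representation;*

(c) *for every multimodular cost, each locally finite strategy that is optimal in its neighborhood is optimal;*

(d) *for every multimodular cost, each locally finite optimal strategy is stationary.*

*When these statements hold, the three optimality properties coincide for locally finite strategies.*

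*Proof.* By Lemma 4.2, (a) implies (b).

Assume (b). Give the nodes of the tree signs $c(t)=\pm1$, with opposite signs at adjacent nodes. For a function $p$ on the nodes and an edge $v=\{s,t\}$ that belongs to player $i$, define

$$(\delta p)_v=(-1)^i\big(c(s)p_s+c(t)p_t\big).$$

Working outward from one node, we can write every $x\in\mathbf R^V$ as $\delta p$, with $p$ integer valued if $x$ is. Let $t_0,\dots,t_N$ be the nodes on the path of $\omega$, and put $\varepsilon(\omega)=c(t_0)$ and $q_i(\omega)=p_{t_i}$. Since $c(t_i)=(-1)^i\varepsilon(\omega)$,

$$(\delta p)_{v_i(\omega)}=\varepsilon(\omega)\big(q_i(\omega)-q_{i-1}(\omega)\big).\tag{4.2}$$

Thus $x=\varepsilon Dq$, and $\varepsilon D\psi(q)=\delta\psi(p)$ is a real strategy for every $\psi$. The structure has potentials, and Lemma 4.4 gives (c), (d), and the last assertion.

It remains to show that an odd agent $v$ makes both (c) and (d) fail. An odd cycle in $H_v$ gives blocks $\{u_k,v,u_k'\}$, $k=1,\dots,m$, with $m$ odd and $v$ in the middle position. They can be labeled so that $u_k'$ and $u_{k+1}$ are joined by a path in $G-v$, with indices modulo $m$. Let $\mathcal B$ consist of these $m$ blocks and the edges of these $m$ paths, and put

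$$\Psi(x)=\sum_{B\in\mathcal B}|x(B)|.$$

Suppose that $x\in\mathbf Z^V$ and $\Psi(x)=0$. The agents $u_k'$ and $u_{k+1}$ belong to players of equal parity, so the path between them has even length. The values of $x$ alternate in sign along it, and hence $x_{u_k'}=x_{u_{k+1}}$. Adding the equations of the $m$ blocks gives $mx_v+2\sum_kx_{u_k}=0$. Therefore

$$\Psi(x)=0\ \Longrightarrow\ x_v\text{ is even}.\tag{4.3}$$

On the other hand, let $v$ belong to player $j$. Put $d_v=2$, and put $d_u=(-1)^{i-j}$ for every other agent $u$, where $i$ is the player of $u$. Then $\Psi(d)=0$.

For (c), use Lemma 2.5 to realize

$$J_1(x)=2\Psi(x)+|x_v-2|.$$

We have $J_1(0)=2$ and $J_1(d)=0$. Let $x\in\{-1,0,1\}^V$. If $\Psi(x)\ge1$, then $J_1(x)\ge3$. If $\Psi(x)=0$, then $x_v=0$ by (4.3), so $J_1(x)=2$. Thus $0$ is optimal in its neighborhood but is not optimal.

For (d), let $C$ be the cost constructed in Lemma 2.5 for

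$$J_2(x)=\Psi(x)+|x_v-1|.$$

By (4.3), $J_2\ge1=J_2(0)$, so $0$ is optimal. In each state write $d(\omega)=Dq$ with integer $q$, and put $a'=D\lfloor q/2\rfloor$ and $a''=D\lceil q/2\rceil$. Then $a'+a''=d(\omega)$. On any interval where $d(\omega)$ has an even sum, $a'$ and $a''$ each have half that sum. Consequently all terms of $C(\cdot,\omega)$ vanish at $a'$ and at $a''$.

If $0$ were stationary, adding the subgradient inequalities for $a'$ and $a''$ would give

$$0\ge2C(0,\omega)+\lambda(\omega)\cdot d(\omega).$$

Taking expectations and using (2.1), we would get $0\ge2J_2(0)=2$. So $0$ is not stationary. □

The failure of (c) is not caused by ties. For finite $V$, adding $|V|^{-1}\sum_u|x_u|$ to $J_1$ makes $0$ strictly better than all its neighbors, while $d$ is still better than $0$.

The neighborhood of a strategy is exponentially large, but the tree allows it to be searched efficiently.

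**COROLLARY 4.6.** *Let $\Omega$ be finite. The existence of a tree representation can be decided, and one can be constructed, in time polynomial in $N$ and $|\Omega|$. If one exists and the cost is multimodular, then*

1. *the optimality of a given strategy is decided by minimizing one submodular function on the subsets of a set of $|V|+1$ elements;*
2. *for an integer $K\ge2$, a best strategy with all $|\gamma_v|\le K$ can be found with a number of arithmetic operations and evaluations of $C$ that is polynomial in $N$, $|\Omega|$, and $\log K$.*

*Proof.* We test the graphs $H_v$ for bipartiteness and follow the proof of Lemma 4.2. By (4.2) and Lemma A.1, the function $p\mapsto J(\gamma+\delta p)$ is submodular. It is also invariant under adding a constant to $p$, so it is L-convex in the sense of [11].

Step 1 of Lemma 4.4 uses only the increments $\delta\mathbf 1_S$, where $S$ is a set of nodes. Hence $\gamma$ is optimal if and only if the empty set minimizes the submodular function $S\mapsto J(\gamma+\delta\mathbf 1_S)$. Submodular set functions can be minimized in strongly polynomial time [5, 15].

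For part 2 take $\gamma=0$. The constraints $|p_s-p_t|\le K$ on the edges preserve L-convexity, and they confine $p$, modulo constants, to a set of diameter at most $2K|V|$. The scaling algorithm in [11, section 10.3] minimizes an L-convex function, starting from a point of its domain, in time polynomial in the dimension and the logarithm of this diameter. □

Lemma 4.4 also applies to continuous observations. The next result settles the case in which we know only which players are better informed than which.

**THEOREM 4.7.** *Let the probability space be arbitrary. Suppose that each player $j$ satisfies*

$$\mathcal F_j\subset\mathcal F_i\ \text{ for all }i<j,\qquad\text{or}\qquad\mathcal F_j\subset\mathcal F_l\ \text{ for all }l>j.\tag{4.4}$$

*Then, for any multimodular cost and any locally finite strategy, optimality, optimality in the neighborhood, and stationarity are equivalent. In particular this holds for every two-player team.*

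*Conversely, let $\preceq$ be a reflexive and transitive relation on the players, and suppose that $j\not\preceq i$ and $j\not\preceq l$ for some $i<j<l$. Then there is a two-state information structure, with $\mathcal F_m\subset\mathcal F_n$ whenever $m\preceq n$, for which* (c) *and* (d) *of Theorem* 4.5 *fail.*

*Proof.* Let $k\ge1$ be maximal such that players $1,\dots,k$ all satisfy the first alternative of (4.4). If $k<N$, then player $k+1$ satisfies only the second. A later player $j$ cannot satisfy the first, since that would give $\mathcal F_{k+1}\subset\mathcal F_j\subset\mathcal F_i$ for all $i\le k$. Hence

$$\mathcal F_1\supset\dots\supset\mathcal F_k,\qquad\mathcal F_{k+1}\subset\dots\subset\mathcal F_N.$$

Given a real strategy $x$, define $q$ by $q_k=0$ and $Dq=x$. For $i\le k$, both $q_{i-1}$ and $q_i$ are functions of $x_i,\dots,x_k$. For $i>k$, both are functions of $x_{k+1},\dots,x_i$. In either case they are $\mathcal F_i$-measurable, and so is $\psi(q_i)-\psi(q_{i-1})$. The structure thus has potentials with $\varepsilon=1$, and Lemma 4.4 applies. For $N=2$, condition (4.4) is vacuous.

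For the converse, let player $m$ observe the state if $j\preceq m$, and nothing otherwise. This respects $\preceq$. Player $j$ has two agents, while players $i$ and $l$ have one each. Put $v=v_j(1)$. In $G-v$, state 1 connects $v_{j-1}(1)$ to the agent of $i$, and it connects $v_{j+1}(1)$ to the agent of $l$. State 2 connects the agents of $i$ and $l$. So $H_v$ has a loop. □

Finally we show how much can be lost when odd agents are present. We specify a three-player structure by listing, for each of its equally likely states, the triple of agents that act.

**THEOREM 4.8.** *Let $N=3$.*

1. *For each $k\ge1$ there is a multimodular team problem with $2k$ states in which exactly one strategy is better than $0$, and this strategy has an entry $2^k$.*
2. *Deciding whether a given pbpo strategy is optimal is coNP-hard. This holds even for finite structures with at most one odd agent and costs given explicitly as sums of convex piecewise linear functions of block sums.*

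*Proof.* Part 1. Take the states $(a_j,b_j,c_j)$ and $(a_j,b_{j+1},c_j)$ for $0\le j<k$. Define $d_{b_j}=2^j$ and $d_{a_j}=d_{c_j}=-2^j$. This vector has sum zero on the blocks $\{a_j,b_j\}$, $\{b_j,c_j\}$, and $\{a_j,b_{j+1},c_j\}$. Any $x\sqsubseteq d$ must also have sum zero on them, which forces $x=x_{b_0}d$. Since $x_{b_0}\in\{0,1\}$, the vector $d$ is elementary. Now apply part 2 of Theorem 3.4.

Part 2. Given a graph with $m$ edges and an integer $1\le T\le m$, it is NP-complete to decide whether some cut leaves fewer than $T$ edges uncut [2]. Orient the edges arbitrarily. For each vertex $s$ take the states $(a_s,b_s,c_s')$ and $(a_s',b_s,c_s)$. For each edge $(s,t)$ take the state $(a_s,b_*,c_t)$.

In $G-b_s$ the agents $a_s'$ and $c_s'$ are isolated. Each of the two edges of $H_{b_s}$ therefore has an endpoint of degree one, and $H_{b_s}$ has no cycle. So only $b_*$ can be odd.

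Denote the action of each agent by the agent's name, and put

$$J=T\sum_s\Big(|a_s+b_s|+|b_s+c_s|+\operatorname{dist}(a_s,[0,1])\Big)+\sum_{(s,t)}|a_s+b_*+c_t|+T|b_*+1|.$$

Then $J(0)=T$. A strategy with $J<T$ must have $b_*=-1$ and $a_s=c_s=-b_s\in\{0,1\}$ for all $s$. For such a strategy, $J$ is the number of edges with $a_s=a_t$. Hence $0$ fails to be optimal if and only if the required cut exists.

The strategy $0$ is pbpo. Indeed, an improvement requires $b_*=-1$, and this change alone gives $J=m\ge T$. □

## 5. Conclusions

For real actions, convexity makes stationarity an optimality criterion under any information structure, given suitable integrability. For integer actions and discrete information, multimodularity does the same exactly when the information structure has a tree representation. With two players such a tree always exists, and this is why the test of de Waal and van Schuppen is valid. With three players it can be absent even when there are only two states. The block sums then still determine the possible differences of strictly pbpo strategies, and a minimal optimality test, on every finite structure.

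Theorem 4.5 concerns all multimodular costs at once. A particular cost may admit a local test although odd agents are present, and Theorem 4.8 does not say that every class of structures with odd agents is hard.

Two questions remain open. For uncountable observation spaces we have shown that potentials are sufficient, but we do not know whether they are necessary. We also do not know whether the entries of the elementary vectors can be bounded in terms of the number of odd agents alone.

## Appendix A. Multimodular functions, alignment, and rounding

This appendix supplies the two facts about a single multimodular function $f$ that were used above. Both are known in substance [4, 6]. Write $\Delta_af(z)=f(z+a)-f(z)$, and $w_S=\sum_{i\in S}w_i$ for $S\subset\{0,\dots,N\}$. Definition 2.1 says that $\Delta_{w_i}\Delta_{w_j}f\le0$ for $i\ne j$. Since $w_0+\dots+w_N=0$, we have $w_S=-w_{S^c}$.

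**LEMMA A.1.** *Let $f$ be multimodular and $z\in\mathbf Z^N$.*

1. *The functions $q\mapsto f(z+Dq)$ and $q\mapsto f(z-Dq)$ are submodular on $\mathbf Z^{N+1}$.*
2. *The inequality of Lemma* 2.4 *holds for pairwise aligned vectors.*

*Proof.* If $a=\sum_ka^k$ and $b=\sum_lb^l$, then telescoping writes $\Delta_a\Delta_bf(z)$ as a sum of terms $\Delta_{a^k}\Delta_{b^l}f$, evaluated at various points. In particular,

$$\Delta_{Dq}\Delta_{Dr}f\le0\quad\text{for integer vectors }q,r\ge0\text{ with disjoint supports}.\tag{A.1}$$

This is the submodularity of the first function. Replacing $q$ by $-q$ preserves submodularity, so part 1 follows.

For part 2 it suffices, by induction, to prove $\Delta_a\Delta_bf\ge0$ for aligned $a$ and $b$. Write $a=Dq$ and $b=Dr$ with integer vectors $q,r\ge0$. Alignment means that $(q_i-q_j)(r_i-r_j)\ge0$ for all $i,j$. Hence any two level sets $S_k=\{i:q_i\ge k\}$ and $T_l=\{i:r_i\ge l\}$ are nested.

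We have $a=\sum_{k\ge1}w_{S_k}$ and $b=\sum_{l\ge1}w_{T_l}$. By telescoping and symmetry, only the case $a=w_S$, $b=w_T$ with $S\subset T$ remains. In that case (A.1) gives

$$\Delta_{w_S}\Delta_{w_T}f(y)=-\Delta_{w_S}\Delta_{w_{T^c}}f(y+w_T)\ge0.\qquad\square$$

For an ordering of $\{0,\dots,N\}$, let $S_k$ be the set of its first $k$ elements. The points $z+w_{S_k}$, $k=0,\dots,N$, are the extreme points of a simplex, called an *atom*. Hajek [4, Lemma 4.2] proved that the affine function that agrees with a multimodular $f$ at the extreme points of an atom is at most $f$ on all of $\mathbf Z^N$.

**LEMMA A.2.** *Let $f$ be multimodular, $z\in\mathbf Z^N$, and $\varepsilon=\pm1$. Let the coordinates of $q\in\mathbf R^{N+1}$ differ by less than* 1. *Then there is a subgradient $\lambda$ of $f$ at $z$ such that*

$$f(z+\varepsilon D\lfloor q+\theta\rfloor)=f(z)+\lambda\cdot\varepsilon D\lfloor q+\theta\rfloor,\qquad0\le\theta<1.$$

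*It can be taken to be a linear function of finitely many values $f(z+a)$, with coefficients that depend only on the order of the coordinates of $\varepsilon q$.*

*Proof.* Order the indices so that $\varepsilon q$ is nonincreasing, breaking ties by index. Let $\lambda$ be the gradient of the affine function that agrees with $f$ at the extreme points of the corresponding atom. Since $z$ is one of these points, Hajek's result shows that $\lambda$ is a subgradient at $z$.

The vector $\varepsilon\lfloor q+\theta\rfloor$ is nonincreasing in the chosen order, and it takes at most two values, which are consecutive integers. It therefore equals a constant vector plus $\mathbf 1_{S_k}$ for some $0\le k\le N$. So $z+\varepsilon D\lfloor q+\theta\rfloor=z+w_{S_k}$ is an extreme point of the atom, where $f$ and the affine function agree. □
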